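# The Information Complexity of Pricing for Revenue Maximization in Inter-DataCenter Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network provider that does not know its users' utilities has to ask for their demands before it sets prices. Zheng, Srikant and Chen obtain a $(1+\epsilon)$-approximation to the optimal revenue on a single link and on tollbooth networks with $O(N\log\bar p/\log(1+\epsilon))$ interactions, for $N$ price-taking users and prices in $[1,\bar p]$. We determine how far this count can be reduced, for all $0<\epsilon\le 1$ and $\bar p\ge 3$. It is optimal up to a constant factor for deterministic schemes and for non-adaptive schemes, even on a single link. For randomized adaptive schemes with success probability $2/3$, over markets whose users make $m$ distinct requests, the optimal worst-case expected number of interactions is**
$$\Theta\left(N+\frac{N\log\bar p}{\log\big(1+\epsilon\sqrt{N/m}\big)}\right).$$
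**The lower bound holds on a star with $m$ links and strictly concave utilities. The matching scheme needs only non-increasing demands, and it runs in polynomial time on a single link and on tollbooth networks. Its interaction bound extends to general networks and multiple time slots, provided that all prices may be discounted by a common factor, possibly below the normalized floor of 1.**

## I. Introduction

Cloud providers sell bandwidth between their data centers to customers whose willingness to pay is private. A provider can quote a price to a customer and observe the rate that she requests. Each such exchange involves the customer, so the number of exchanges is a cost in its own right, separate from computation.

Zheng, Srikant and Chen [1] call this cost the *information complexity* of a pricing scheme. Their schemes for a single link and for tollbooth networks quote about $K=\lfloor\log\bar p/\log(1+\epsilon)\rfloor$ geometrically spaced prices to each of the $N$ users. They state the same $O(NK)$ bound for uniform pricing and for time-dependent pricing of a link, and they give no lower bound.

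There is reason to hope for less, because users with the same request pay the same price and only their total demand matters. However, sampling a subset of the users does not work. One user can supply almost all of the revenue, and the users who matter at one price can be negligible at another.

In this paper, we find the information complexity up to a constant factor. For $m$ distinct requests, the answer is
$$\Phi(m)\triangleq N\left(1+\frac{\ln\bar p}{\ln\big(1+\epsilon\sqrt{N/m}\big)}\right). \tag{1}$$
In effect, the provider obtains accuracy $\epsilon$ at the cost that [1] pays for accuracy $\epsilon\sqrt{N/m}$. Our contributions, for $0<\epsilon\le1$ and $\bar p\ge3$, are the following.

- We show that deterministic schemes and non-adaptive randomized schemes both need $\Omega(NK)$ interactions on a single link (Theorem 1).
- We show that every randomized adaptive scheme needs $\Omega(\Phi(m))$ interactions when the users are spread evenly over $m$ requests that can be priced independently (Theorem 2).
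- We design a scheme with $O(\Phi(m))$ expected interactions under any known constraints among the prices (Theorem 3). It returns a feasible pricing discounted by a common factor. On a single link and on tollbooth networks, its output is exactly feasible and its running time is polynomial.

Table I shows the resulting regimes. For example, a single link with $N\le\epsilon^{-2}$ users needs $\Theta(\sqrt N K)$ interactions rather than $NK$.

**TABLE I. Optimal average number of interactions per user**

| Schemes | Users per request | Interactions per user |
|---|---|---|
| Deterministic or non-adaptive | any (single link) | $\Theta(K)$ |
| Randomized and adaptive | $N/m\le\epsilon^{-2}$ | $\Theta(K\sqrt{m/N})$ |
| Randomized and adaptive | $N/m=\gamma^2\epsilon^{-2}$, $\gamma\ge2$ | $\Theta(1+\log\bar p/\log\gamma)$ |
| Randomized and adaptive | $N/m\ge\bar p\,\epsilon^{-2}$ | $\Theta(1)$ |

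## II. Related Work

The closest work is [1]. We take from it the model, the geometric price grid, and the dynamic program for tollbooth networks. The tollbooth problem with a common source goes back to Guruswami *et al.* [2]. We know of no earlier lower bound in the model of [1], and of no improvement on $O(NK)$.

A large literature studies pricing queries to *fresh* buyers drawn from a distribution. Kleinberg and Leighton [3] analyzed regret, and the idea of hiding a bump in a flat revenue curve comes from their work. Paes Leme *et al.* [4] showed that $\tilde\Theta(\epsilon^{-3})$ queries are needed and suffice for additive error $\epsilon$ under a general bounded distribution. Jin *et al.* [5] obtained multiplicative guarantees and trade-offs between queries and samples for regular distributions and related families. Okoroafor *et al.* [6] studied the estimation of a distribution function from threshold queries. Our setting differs because the population is fixed, a user can be asked again, and demands can differ by unbounded factors.

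A square-root saving is known for the communication cost of approximating quantiles of data held at several sites [7], with lower bounds in [8], [9]. This is the nearest precedent for the factor $\sqrt N$ in our bound. In that setting each site inspects all of its data for free and the error is additive, whereas we pay for every evaluation of a demand function. Novak [10] showed that randomization and adaptivity help only in combination when integrating a monotone function. Our theorems exhibit the same phenomenon.

Our proofs use several standard ideas: the change of measure from bandit lower bounds [11], random subdivision of an interval [12], and multilevel Monte Carlo estimation [13]. Median elimination [14] avoids the logarithmic cost of a union bound when one arm is selected. Lemma 6 serves this purpose when $m$ prices are selected under arbitrary joint constraints.

## III. Preliminaries

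### A. System Model

**Users:** There are $N$ users. As in [1], user $i$ has a private utility $u_i$ that is increasing, strictly concave and differentiable. At per unit price $p>0$ she requests the rate $D_i(p)$ that maximizes $u_i(x)-px$, which we assume to be finite. Our scheme uses only the fact that $D_i$ is non-negative and non-increasing.

For the lower bounds, we call a function $D$ *valid* if it is continuous, decreases strictly from $\infty$ to $0$ on some interval $(0,p_0]$, and vanishes afterwards. A valid function is the demand of the utility $u(x)=\int_0^xD^{-1}(y)\,dy$, which has the three required properties.

**Groups:** A request consists of a route and a time interval. Users with the same request pay the same per unit price and form a *group*. There are $m\le N$ groups. Group $g$ has $N_g$ users, and $A_g(p)$ is the sum of their demands.

**Prices:** The provider knows a nonempty set $F\subseteq[1,\bar p]^m$ of feasible price vectors.

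- On a single link, $m=1$ and $F=[1,\bar p]$.
- In a tollbooth network, all routes start at the root of a tree. Then $F$ consists of the vectors with $p_g\le p_{g'}$ whenever route $g$ is a prefix of route $g'$.
- Under general item pricing, $F$ consists of the vectors in $[1,\bar p]^m$ obtained by adding non-negative prices over the links and time slots of each request.

### B. Problem Formulation

The revenue of a price vector is $L(\boldsymbol p)=\sum_gp_gA_g(p_g)$, and $OPT=\sup_{\boldsymbol p\in F}L(\boldsymbol p)$. An interaction, or *query*, names a user $i$ and a price $p$, and returns $D_i(p)$.

**Definition 1.** *A scheme is a $(1+\epsilon)$-approximation if, for all demands, its output $\boldsymbol p$ satisfies $OPT\le(1+\epsilon)L(\boldsymbol p)$ with probability at least $2/3$. Its information complexity is its expected number of queries on the worst demands. It is non-adaptive if it chooses all queries before it sees any answer.*

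Our lower bounds allow the scheme to query and to output any positive prices.

Our scheme outputs a vector $\boldsymbol p\in F$ and a *discount* $\rho\in(0,1]$. Its guarantee holds for both of the price vectors
$$(\rho p_g)_g\qquad\text{and}\qquad(\max\{1,\rho p_g\})_g. \tag{2}$$
On a single link and on tollbooth networks, the second vector lies in $F$. Under general item pricing, the first vector is again an item pricing, so it is envy-free and arbitrage-free, but it may charge less than 1.

Throughout, $0<\epsilon\le1$, $\bar p\ge3$ and $\gamma\triangleq\epsilon\sqrt{N/m}$. All implicit constants are absolute, and we do not optimize them.

## IV. Lower Bounds

In this section $F=[1,\bar p]^m$. This is a single link when $m=1$, and a tollbooth network on a star with $m$ links in general.

### A. Hard Demand Functions

Given $\beta>1$, let $M=\lfloor\ln\bar p/(3\ln\beta)\rfloor$. Define the *windows* $I_j=[\beta^{3j-3},\beta^{3j})$ for $j=1,\dots,M$. On the window with left endpoint $l$, let
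$$\psi(p)=\min\{\sqrt{p/l},\ \beta^3l/p\}.$$
This function rises from 1 to its peak $\beta$ at $p=\beta^2l$, and returns to 1 at the right endpoint. For a bit string $x\in\{0,1\}^M$, define
$$D^x(p)=\begin{cases}\psi(p)/p, & p\in I_j\text{ and }x_j=1,\\ 1/p, & \text{all other }p\le\bar p,\\ [2\bar p-p]_+/\bar p^2, & p>\bar p.\end{cases}$$

Each $D^x$ is valid, and the answer to a query depends on at most one bit of $x$. Suppose that $t$ users of group $g$ have $x_j=1$. Then the largest revenue from this group at a price in $I_j$ is
$$N_g+(\beta-1)t. \tag{3}$$
A price outside all windows earns at most $N_g$. We write $D^0$ for the demand with no bit set.

We first account for the term $N$ in (1).

**Lemma 1.** *Every $(1+\epsilon)$-approximation has information complexity $Q\ge N/144$.*

*Proof.* Give demand $D^0$ to all users except one, chosen uniformly at random. With equal probability, give that user one of the valid demands
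$$B[4/3-p]_+/p\qquad\text{or}\qquad Bp^{-0.1}\min\{1,[4-p]_+\}.$$
In the first case $OPT\ge B/3$, and charging her group at least $4/3$ earns at most $N$ in total. In the second case $OPT\ge3^{0.9}B$, and charging her group less than $4/3$ earns at most $0.49\cdot3^{0.9}B+N$. Hence, for large $B$, no output is a 2-approximation in both cases.

The scheme makes more than $12Q$ queries with probability at most $1/12$. Its first $12Q$ queries reach the special user with probability at most $12Q/N$. It succeeds without reaching her with probability at most $1/2$. Thus $2/3\le1/12+12Q/N+1/2$. $\square$

### B. Single Link Case

**Theorem 1.** *On a single link, every deterministic $(1+\epsilon)$-approximation and every non-adaptive $(1+\epsilon)$-approximation has information complexity $\Omega(N\ln\bar p/\epsilon)=\Omega(NK)$.*

*Proof.* Let $\beta=1+2\epsilon$. If $M<2$, then $\ln\bar p/\epsilon=O(1)$ and Lemma 1 applies. Otherwise $M=\Omega(\ln\bar p/\epsilon)$, and it suffices to prove the bound $\Omega(NM)$.

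Run a deterministic scheme with all demands equal to $D^0$, and suppose that it makes fewer than $NM/4$ queries. Then at least two windows receive fewer than $N/2$ queries each, and one of them does not contain the output price. Set the bit of that window for every user who was not queried there. The run is unchanged and earns at most $N$. By (3), however, $OPT>(1+\epsilon)N$.

Now consider a non-adaptive scheme with $Q$ expected queries. Choose a user $i$ and a window $j$ uniformly at random. Give user $i$ the demand $BD^x$, where $x$ has only bit $j$ set and $B>2N/\epsilon$. Give all other users $D^0$. Then $OPT\ge\beta B>(1+\epsilon)(B+N)$, so the scheme must output a price in $I_j$.

User $i$ is queried in $I_j$ with probability at most $Q/(NM)$. If she is not, the output is the one that the scheme would give if her demand were $BD^0$. That output does not depend on $j$. Thus $2/3\le Q/(NM)+1/M$, which gives $Q\ge NM/6$. $\square$

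### C. Tollbooth Case

Against a general scheme, we give one window of each group slightly more set bits than the others. The excess is too small to detect without querying a constant fraction of the group.

**Lemma 2.** *Let $0\le t\le n/4$ be an integer, $\Delta=\max\{1,\lfloor\sqrt t\rfloor\}$ and $0<\eta\le1/4$. In an $M\times n$ bit matrix, let a uniformly random row $j^*$ have $t+\Delta$ ones and every other row have $t$ ones. The positions of the ones are uniform and independent across rows. An algorithm that reads at most $\eta^2nM$ bits outputs $j^*$ with probability at most $1/M+3\eta+2\sqrt\eta$.*

*Proof.* We may assume that the algorithm is deterministic and reads no bit twice. Let $P_j$ be the law of the matrix given $j^*=j$, and let $P_0$ be the law in which all rows have $t$ ones.

For a fixed $j$, *interrupt* the run if it is about to exceed $\eta n$ reads in row $j$, or if it has seen more than $t/2$ ones in row $j$. Under $P_0$, the first event has probability at most $\eta$ on average over $j$. The answers in row $j$ are samples without replacement, so the first $\lfloor\eta n\rfloor$ of them contain at most $\eta t$ ones in expectation. The second event therefore has probability at most $2\eta$.

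We next compare the laws of the transcript, up to interruption, under $P_0$ and $P_j$. Only reads in row $j$ contribute to their Kullback–Leibler divergence. If $\eta n<1$, there are no such reads. Otherwise $n\ge4$ and $\Delta\le n/4$.

Suppose that $q<\eta n$ reads in row $j$ have shown $x\le t/2$ ones. The next bit is 1 with probability $v=(t-x)/(n-q)$ under $P_0$, and with probability $v'=(t+\Delta-x)/(n-q)$ under $P_j$. This read contributes at most
$$\frac{(v-v')^2}{v'(1-v')}=\frac{\Delta^2}{(t+\Delta-x)(n-q-t-\Delta+x)}\le\frac{\Delta^2}{(t/2+\Delta)(n/4)}\le\frac8n.$$
By the chain rule, the divergence is at most $8\eta$. By Pinsker's inequality, the total variation distance is at most $2\sqrt\eta$. Hence
$$P_j[\text{output}=j]\le P_0[\text{output}=j]+P_0[\text{interrupted}]+2\sqrt\eta.$$
Averaging over $j$ proves the lemma. $\square$

**Theorem 2.** *Let $F=[1,\bar p]^m$, and let the group sizes differ by at most one. Every $(1+\epsilon)$-approximation has information complexity $\Omega(\Phi(m))$.*

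*Proof.* Let $n=\lfloor N/m\rfloor$, and set
$$\beta=(1+36\epsilon\sqrt n)^2,\qquad t=\lfloor n/(4\beta)\rfloor,\qquad\Delta=\max\{1,\lfloor\sqrt t\rfloor\}.$$
We have $\ln\beta\le72\ln(1+\gamma)$. If $M<24$, then $\Phi(m)=O(N)$ and Lemma 1 applies. Otherwise $\Phi(m)=O(mnM)$.

For each group independently, draw the matrix of Lemma 2. Its columns specify the demands of $n$ users of the group, and a remaining user gets $D^0$. We call window $j^*$ the *planted* window of the group.

By (3), group $g$ pays at most
$$R_g=N_g+(\beta-1)t\le 9n/4$$
outside its planted window. At the peak of that window it pays $R_g+G$, where $G=(\beta-1)\Delta$. Thus $OPT=\sum_gR_g+mG$. Since $\Delta\ge\frac12\sqrt{t+1}\ge\frac14\sqrt{n/\beta}$, we have
$$G\ge\tfrac14\sqrt n\,(\sqrt\beta-1)=9\epsilon n.$$

A successful output loses at most
$$\frac{\epsilon}{1+\epsilon}OPT\le\epsilon\sum_gR_g+\frac{mG}2\le\frac34mG.$$
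It must therefore price at least a quarter of the groups in their planted windows. The expected fraction of such groups is then at least $\frac23\cdot\frac14=\frac16$.

Let $\eta=10^{-4}$, and let $Q_g$ be the number of queries to group $g$. Simulate the other groups, and abort the scheme before $Q_g$ exceeds $\eta^2nM$. This gives an algorithm to which Lemma 2 applies, and $1/M+3\eta+2\sqrt\eta<1/16$. So group $g$ is priced in its planted window with probability at most $1/16+\Pr[Q_g>\eta^2nM]$. Averaging over $g$ and using Markov's inequality,
$$\frac16\le\frac1{16}+\frac{\mathbb E\sum_gQ_g}{\eta^2mnM}.$$
The expected number of queries is thus $\Omega(mnM)$. $\square$

The demands in this construction are within a factor $\beta\le(1+36\gamma)^2$ of each other. When $\gamma$ is small, the lower bound therefore holds even for users who are very similar in the sense of [1, Assumption 3].

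## V. A Pricing Scheme with Optimal Information Complexity

We now allow any feasible set $F$ and any group sizes. The scheme divides each group's price range into cells, estimates the demand inside each cell by sampling, and refines the estimates that affect its choice. Its parameters are
$$\delta=\epsilon/4,\qquad\lambda=1+\max\{\gamma,1\},\qquad\theta=\min\{\gamma,1\},\qquad s=\lceil C_0\gamma/\epsilon\rceil,$$
where $C_0\ge1$ is a constant fixed in the proof of Theorem 3. Note that $\theta\lambda\le2\gamma$ and $s^2=O(N/m)$.

### A. Discrete Prices

Consider the grid prices $q_k=(1+\delta)^k$ that lie in $[1,\bar p]$. We write $D_i[k]=D_i(q_k)$ and $A_g[k]=A_g(q_k)$. The *profile* of $\boldsymbol p\in F$ is the vector $\boldsymbol k$ with $q_{k_g}\le p_g<(1+\delta)q_{k_g}$. Let $\mathcal K$ be the finite set of all profiles, and define
$$V(\boldsymbol k)=\sum_gq_{k_g}A_g[k_g],\qquad V^*=\max_{\boldsymbol k\in\mathcal K}V(\boldsymbol k).$$
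Since demands are non-increasing, $OPT\le(1+\delta)V^*$.

Divide the indices into *blocks* $\{k:\lambda^j\le q_k<\lambda^{j+1}\}$. Each block has $O(\ln\lambda/\epsilon)$ indices, and the number of blocks is $J\le1+\ln\bar p/\ln\lambda$. We have
$$NJ/\theta=O(\Phi(m)). \tag{4}$$
This is immediate for $\gamma\ge1$. For $\gamma<1$, it follows from $J=O(\ln\bar p)$ and $\theta=\gamma\ge\ln(1+\gamma)$.

Let $b(k)$ be the first index in the block of $k$, and define
$$w_g(k)=q_kA_g[b(k)],\qquad W=\max_{\boldsymbol k\in\mathcal K}\sum_gw_g(k_g).$$
Our estimation errors will be proportional to $W$, which can be much larger than $V^*$. Part (b) of the next lemma shows that a large $W$ can itself be turned into revenue.

**Lemma 3.** *Let $\boldsymbol p\in F$ have profile $\boldsymbol k$. Both vectors in (2) earn*

*(a) at least $V(\boldsymbol k)/(1+\delta)$ if $\rho=1/(1+\delta)$;*

*(b) at least $\sum_gw_g(k_g)/(\lambda(1+\delta))$ if $\rho=1/(\lambda(1+\delta))$.*

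*Proof.* Both vectors charge group $g$ at least $\rho q_{k_g}$. In case (a) they charge it at most $q_{k_g}$, so its demand is at least $A_g[k_g]$. In case (b) they charge it at most $\max\{1,q_{k_g}/\lambda\}\le q_{b(k_g)}$, so its demand is at least $A_g[b(k_g)]$. $\square$

### B. Dividing Blocks into Cells

Fix a group $g$ and an index interval $[a,a']$, and suppose that all users of the group have been queried at both endpoints. The *drop* of the interval is $h=A_g[a]-A_g[a']$.

If $h>0$, we can sample a point of this drop. Choose a user $i$ of the group with probability $(D_i[a]-D_i[a'])/h$, and choose $y$ uniformly in $(D_i[a'],D_i[a]]$. Let $X$ be the largest $k\in[a,a']$ with $D_i[k]\ge y$. Then $a\le X<a'$, and
$$\Pr[X\ge k]=\frac{A_g[k]-A_g[a']}{h}\qquad(a\le k\le a'). \tag{5}$$
Drawing $(i,y)$ costs nothing and leaves $X$ unknown. Each comparison of $X$ with a threshold costs at most one query.

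We call the interval a *cell* of group $g$ if it lies within one block, has at most $s$ indices, and has drop at most $\theta A_g[b(a)]$.

**Lemma 4.** *With $O(\Phi(m))$ expected queries, we can partition the indices of every group into cells. The total number $d$ of cells satisfies $\mathbb Ed=O(mJ/\theta)$.*

*Proof.* Fix a group $g$ and a block with first index $b$. Cut the block into $O(1+\ln\lambda/(\epsilon s))=O(1/\theta)$ intervals of at most $s$ indices, and query the group at their endpoints.

Let $\tau=\theta A_g[b]$. If $\tau=0$, all drops vanish and we are done. Otherwise, while some interval $[a,a']$ has drop $h>\tau$, draw $X$ and find it by binary search. Then split the interval into $[a,X]$ and $[X+1,a']$, and query the group at the new endpoints.

Define the non-decreasing function $\varphi$ by $\varphi(h)=2h/\tau-1$ for $h>\tau$, and $\varphi(h)=0$ otherwise. We show by induction on length that an interval with drop $h$ causes at most $\varphi(h)$ splits in expectation. This is clear for $h\le\tau$.

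For $h>\tau$, let $U$ be uniform on $(0,1]$. By (5), $X$ has the law of the largest $k$ with $A_g[k]\ge A_g[a']+Uh$. The two new drops are then at most $(1-U)h$ and $Uh$. So the expected number of splits is at most
$$1+2\,\mathbb E\varphi(Uh)=1+\frac2h\int_\tau^h\Big(\frac{2x}\tau-1\Big)dx=\varphi(h).$$

The initial drops in the block sum to at most $A_g[b]=\tau/\theta$. Hence the block sees at most $2/\theta$ splits in expectation. Each initial interval and each split costs $O(N_g+s)$ queries. Summing over groups and blocks gives $\mathbb Ed=O(mJ/\theta)$ and $O((N+ms)J/\theta)$ expected queries. Since $ms=O(N)$, the lemma follows from (4). $\square$

### C. Estimating the Demand in a Cell

Finding $s^2$ copies of $X$ by binary search would estimate (5) to accuracy $O(1/s)$ with $O(s^2\log s)$ queries. We remove the logarithm by locating most of the copies only coarsely.

**Lemma 5.** *For a cell of group $g$ with drop $h$, $O(s^2)$ queries yield a random function $\hat A$ on the cell such that*
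$$\mathbb E\max_k\big|\hat A[k]-A_g[k]\big|^4\le(C_1h/s)^4,$$
*where $C_1$ is an absolute constant that does not depend on $C_0$.*

*Proof.* The case $h=0$ is trivial, so let $h>0$ and $s\ge2$. Let $Y=X+U$, where we draw $U$ independently and uniformly from $[0,1)$. The law $\mu$ of $Y$ has no atoms, and comparing $Y$ with a real threshold costs at most one query. By (5), it suffices to estimate $\mu([k,\infty))$ for all $k$ in the cell.

Choose an integer $H$ with $s^{3/2}\le2^H<2s^{3/2}$. Draw $2^H-1$ copies of $Y$ and determine them exactly, using $O(s^{3/2}\log s)=O(s^2)$ queries. Sort them as $z_1<\dots<z_{2^H-1}$, and put $z_0=-\infty$ and $z_{2^H}=\infty$. For $1\le j\le H$, the intervals of *level* $j$ are
$$[z_{l2^{H-j}},\,z_{(l+1)2^{H-j}}),\qquad0\le l<2^j.$$
The mass $\mu(I)$ of such an interval is a sum of $2^{H-j}$ consecutive uniform spacings. It has the $\mathrm{Beta}(2^{H-j},2^H-2^{H-j})$ law, so
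$$\mathbb E\,\mu(I)^r=\prod_{i=0}^{r-1}\frac{2^{H-j}+i}{2^H+i}\le r!\,2^{-jr}. \tag{6}$$

For each level $j$, draw $n_j=\lceil s^2/j^3\rceil$ fresh copies of $Y$. Locate each of them among the intervals of level $j$ with $j$ comparisons. This costs $\sum_jjn_j\le2s^2+H^2=O(s^2)$ queries in total.

Let $e_j$ be the largest error of an empirical frequency at level $j$. A frequency with mean $x$ over $n$ trials has fourth central moment at most $3x^2/n^2+x/n^3$. Summing over the intervals of the level, and using (6) and $2^j\le2s^2$, we get
$$\mathbb Ee_j^4\le\frac{6\cdot2^{-j}}{n_j^2}+\frac1{n_j^3}\le\frac{8j^92^{-j}}{s^4}.$$
Let $e_0$ be the largest mass of an interval of level $H$. By (6), $\mathbb Ee_0^4\le24\cdot2^{-3H}\le24/s^4$.

Given $k$, take the least $l$ with $z_l\ge k$. The set $[k,z_l)$ lies in one interval of level $H$. By the binary expansion of $2^H-l$, the set $[z_l,\infty)$ is a disjoint union of at most one interval from each level. We estimate $\mu([k,\infty))$ by adding the empirical frequencies of these intervals. For all $k$ simultaneously, the error is at most $e_0+e_1+\dots+e_H$. By Minkowski's inequality, the lemma holds with
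$$C_1=24^{1/4}+\sum_{j\ge1}(8j^92^{-j})^{1/4}<\infty.\qquad\square$$

The *error* of an estimate on the cell $[a,a']$ is the least $Z\ge0$ such that $|\hat A[k]-A_g[k]|\le Z\cdot A_g[b(a)]$ throughout the cell. By Lemma 5 and the definition of a cell,
$$\mathbb EZ^4\le\sigma^4,\qquad\text{where }\sigma\triangleq C_1\theta/s. \tag{7}$$

### D. Selecting the Prices

Optimizing against a single estimate per cell would favor the overestimated cells. Making all $d$ estimates accurate at once would cost a factor $\log d$. Instead, we repeatedly re-estimate one cell of the profile that currently looks best. The scheme has four steps.

- **Step 1:** Build the cells by Lemma 4. This reveals all $w_g(k)$, and hence $W$. If $W=0$, then $OPT=0$, and we output any feasible vector.
- **Step 2:** Draw one estimate for every cell. From now on, let $\hat A_g$ on each cell be the average of all estimates drawn for that cell so far.
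- **Step 3:** For $r=1,\dots,d$, find a profile $\boldsymbol k^r\in\mathcal K$ that maximizes $\hat V(\boldsymbol k)=\sum_gq_{k_g}\hat A_g[k_g]$. Select one group $g$ with probability $w_g(k^r_g)/W$, and no group with the remaining probability. If $g$ is selected, draw a fresh estimate for its cell containing $k^r_g$.
- **Step 4:** Let $\hat{\boldsymbol k}=\boldsymbol k^r$ for a uniformly random $r$, and compute $V(\hat{\boldsymbol k})$ with $N$ queries. If $V(\hat{\boldsymbol k})\ge W/\lambda$, output the prices of Lemma 3(a) for $\hat{\boldsymbol k}$. Otherwise, output the prices of Lemma 3(b) for a profile that attains $W$.

**Lemma 6.** $\mathbb E[V^*-V(\hat{\boldsymbol k})]\le58\sigma W$.

*Proof.* Condition on the cells. For the analysis, generate in advance an infinite sequence of independent estimates for each cell $c$. Let $\bar Z_c(n)$ be the average of the errors of the first $n$ estimates. It bounds the error of their average. Define
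$$x_c(n)=[\bar Z_c(n)-2\sigma]_+,\qquad S_c=\sum_{n\ge1}x_c(n).$$

By (7), one error has mean at most $\sigma$, variance at most $\sigma^2$, and fourth central moment at most $16\sigma^4$. Therefore $\xi=\bar Z_c(n)-\mathbb E\bar Z_c(n)$ satisfies
$$\mathbb E\xi^4\le\frac{16n+3n(n-1)}{n^4}\,\sigma^4\le\frac{16\sigma^4}{n^2}.$$
Since $x_c(n)\le[\xi-\sigma]_+\le\xi^4/\sigma^3$, we obtain
$$\mathbb ES_c\le16\sigma\sum_{n\ge1}n^{-2}\le27\sigma. \tag{8}$$

For a cell $c$ of group $g$, let $y_c(\boldsymbol k)=w_g(k_g)/W$ if $c$ contains $k_g$, and $y_c(\boldsymbol k)=0$ otherwise. Then $\sum_cy_c(\boldsymbol k)\le1$ for every profile. Let $n_c^r$ be the number of estimates of $c$ at the start of iteration $r$. At that time, every profile satisfies
$$\frac{|\hat V(\boldsymbol k)-V(\boldsymbol k)|}W\le\sum_cy_c(\boldsymbol k)\bar Z_c(n_c^r)\le2\sigma+\sum_cy_c(\boldsymbol k)x_c(n_c^r).$$
Fix a profile $\boldsymbol k^*$ that attains $V^*$. Because $\hat V(\boldsymbol k^r)\ge\hat V(\boldsymbol k^*)$,
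$$\frac{V^*-V(\boldsymbol k^r)}W\le4\sigma+\sum_cy_c(\boldsymbol k^*)S_c+\sum_cy_c(\boldsymbol k^r)x_c(n_c^r). \tag{9}$$

The weights in the first sum are fixed, so its expectation is at most $27\sigma$ by (8).

For the second sum, condition on all the sequences of estimates and on the earlier selections. Iteration $r$ selects cell $c$ with probability $y_c(\boldsymbol k^r)$. The sum is therefore the conditional expectation of $x_c(n_c^r)$ at the selected cell, counted as zero if no cell is selected. Selecting a cell increases its counter, so each pair $(c,n)$ occurs at most once. Over all $d$ iterations, the second sum thus has total expectation at most $\sum_c\mathbb ES_c\le27\sigma d$.

Averaging (9) over $r$ proves the lemma. $\square$

**Theorem 3.** *For every feasible set $F$, all group sizes and all non-increasing demands, the scheme is a $(1+\epsilon)$-approximation with either output in (2), and its information complexity is $O(\Phi(m))$. On a single link and on tollbooth networks, it outputs a vector in $F$ and uses a number of arithmetic operations polynomial in $N$, $K$ and the number of links.*

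*Proof.* We have $\sigma\lambda\le2C_1\gamma/s\le2C_1\epsilon/C_0$. Fix $C_0$ large enough that $58\sigma\lambda\le\delta/3$. By Lemma 6 and Markov's inequality, with probability at least $2/3$,
$$V^*\le V(\hat{\boldsymbol k})+\delta W/\lambda\le(1+\delta)\max\{V(\hat{\boldsymbol k}),W/\lambda\}.$$
By Lemma 3, the revenue $ALG$ of the output is at least $\max\{V(\hat{\boldsymbol k}),W/\lambda\}/(1+\delta)$. Hence
$$OPT\le(1+\delta)V^*\le(1+\delta)^3ALG\le(1+\epsilon)ALG.$$

Step 1 makes $O(\Phi(m))$ expected queries, and Step 4 makes $N$. Steps 2 and 3 draw at most $2d$ estimates, at $O(s^2)=O(N/m)$ queries each. By Lemma 4 and (4), their expected cost is $O(NJ/\theta)=O(\Phi(m))$.

Apart from sampling, the scheme maximizes a function of the form $\sum_gf_g(k_g)$ over $\mathcal K$, and it does so $d+1=O(mK)$ times. On a single link, this is a scan of the grid. On a tollbooth network, the profiles are the index vectors that do not decrease away from the root, and the grid prices themselves realize them.

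We then use the recursion of [1]. Put $f_v=0$ at nodes without users, and let $T(v,k)$ be the best value in the subtree of $v$ when $v$ has index $k$. Then
$$T(v,k)=f_v(k)+\sum_{v'\text{ child of }v}\ \max_{k'\ge k}T(v',k'),$$
which can be evaluated in polynomial time. In both cases, the second vector in (2) lies in $F$. $\square$

## VI. Consequences for Networks and Multiple Time Slots

Put $\Phi(m)=\Phi(N)$ for $m>N$. The function $\Phi$ is non-decreasing. By concavity of $\ln(1+x)$, it satisfies $\Phi(cm)\le\sqrt c\,\Phi(m)$ for $c\ge1$. In the following statement, the worst case is over the requests and the demands of $N$ users.

**Corollary 1.** *The optimal information complexity of a $(1+\epsilon)$-approximation is:*

*(i) $\Theta(\Phi(1))$ on a single link;*

*(ii) $\Omega(\Phi(\ell))$ and $O(\Phi(|E|))$ on every tollbooth network with $\ell$ leaves and $|E|$ links, and hence $\Theta(\Phi(|E|))$ if every internal node other than the root has at least two children;*

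*(iii) $\Theta(\Phi(T))$ for item pricing of a single link over $T$ time slots, if requests last $O(1)$ slots and a common discount is allowed.*

*Proof.* The upper bounds follow from Theorem 3, since there are at most $1$, $|E|$ and $O(T)$ distinct requests, respectively.

For the lower bounds, part (i) is Theorem 2 with $m=1$. In (ii), spread the users evenly over $\min\{\ell,N\}$ leaves. In (iii), spread them evenly over $\min\{T,N\}$ distinct one-slot requests. Each request then has a link or a slot of its own, so $F$ is a full cube and Theorem 2 applies. The last claim in (ii) holds because such a tree has $|E|<2\ell$. $\square$

Theorem 3 also improves the uniform pricing result in [1, Theorem 6]. That scheme interacts with the users only to solve the single link problem for their total demand. Under the same assumptions, its approximation ratio is therefore attained with probability $2/3$ using $O(\Phi(1))$ expected queries, on any topology.

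## VII. Conclusion and Future Work

We have determined, up to a constant factor, the worst-case number of interactions needed for near-optimal pricing of $N$ price-taking users with $m$ distinct requests. The $O(NK)$ bound of [1] is optimal for deterministic schemes, for non-adaptive schemes, and on stars with a bounded number of users per link. With randomization and adaptivity together, the accuracy $\epsilon$ in that bound is replaced by $\epsilon\sqrt{N/m}$, down to a floor of $\Theta(N)$ interactions.

Two questions remain open. The bounds in Corollary 1(ii) do not match for trees with few leaves, such as a path. In general networks, the number of distinct routes can far exceed the number of links, and we have not determined the optimal bound in terms of the number of links alone.
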